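# On Factor Models with Random Missing and Too Many Factors: Lower Bounds for Least Squares Imputation and Cross Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

With complete data, a fixed number of superfluous factors does not change the rate at which principal components estimate the common component. We show that this fails for least squares when entries are missing completely at random, with any fixed probability. In our main example the errors are independent standard normal, except that one series has zero loadings and a variance that exceeds one by any fixed margin. If $T/N$ is above a large constant, then with high probability every over-specified fit whose sum of squared residuals is within $\Delta\le cT$ of the infimum has mean squared error at least of order $T/(N(1+\Delta))$. With strong bounded factors, enough noisy series of distinct variances, and $T$ polynomially larger than $N$, no loading needs to vanish, and the error of a near-minimizer can exceed any prescribed power of $N$. In the main example with strong bounded factors, $T/N\to\infty$ and $\ln T=o(N)$, we derive two consequences. The over-specified EM algorithm needs at least order $T$ iterations to come within a constant of the infimum. If the imputations are optimized to that accuracy, cross validation that imputes with the largest candidate model selects zero factors, whereas cross validation that refits each candidate is consistent.

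**JEL Classification:** C23, C38, C55

**Key Words:** Cross-validation; EM algorithm; Factor models; Heteroskedasticity; Lower bounds; Matrix completion; Over-specification

## 1 Introduction

A familiar rule in large dimensional factor analysis is that too many factors do less harm than too few. Versions of it for complete panels appear in Bai and Ng (2002), Moon and Weidner (2015), and Liao et al. (2026). Barigozzi and Cho (2020) show that superfluous components can distort the fit of individual series. The average squared error over the panel nevertheless keeps its usual rate.

When observations are missing, the standard tool is the expectation-maximization (EM) algorithm of Stock and Watson (2002), which aims to minimize the sum of squared residuals over the observed entries. Su, Miao and Jin (2019, SMJ hereafter) give its asymptotic theory under random missing. Bai and Ng (2021) and Xiong and Pelger (2023) develop other estimators for other missing patterns.

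SMJ also propose to choose the number of factors by cross validation (CV). Their iterated criterion fills in the held-out entries with a deliberately over-specified model that has $R_{\max}$ factors. The proof of their Theorem 3.2 relies on this model estimating the common component at the usual rate. Their footnote 2 conjectures that one may instead impute separately for each candidate number of factors.

We ask whether the over-specified fit keeps its rate as the least squares problem is solved more accurately. It does not, even with independent Gaussian errors whose variances are almost equal. Consider a homoskedastic factor model with $T/N$ above a large constant, and add one irrelevant series that is slightly noisier than the others. We show that with high probability every over-specified fit with excess loss at most $cT$ obeys

$$(1+\text{excess loss})\times\text{mean squared error}\ \ge\ c\,T/N .$$

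The complete-data rate is $1/N$. Least squares is therefore inconsistent even when $T$ is proportional to $N$, and its error diverges when $T/N\to\infty$. The bound holds for all such fits at once, so it does not depend on the algorithm or on the existence of a minimizer.

Under the additional conditions stated below, we obtain four further results. The trade-off is attained over a range of excess losses. Several noisy series can make the error much larger. The over-specified EM algorithm converges slowly. Finally, the two versions of SMJ's criterion behave in opposite ways once the imputations are fully optimized.

The closest earlier work concerns overfitting and ill-posedness. Ilin and Raiko (2010) illustrate severe overfitting of least squares principal components in small or very sparsely observed data sets. Gillis and Glineur (2011) and Tanner et al. (2019) give instances in which a low rank approximation problem with missing entries has no minimizer. Our examples are large random panels in which almost all entries may be observed. Guarantees that tolerate an unknown or misspecified rank, such as those of Negahban and Wainwright (2012) and Chen and Li (2019), constrain or penalize the size of the fit. Our results show that some such device is needed. Zhu (2019) proves that entrywise *inference* cannot adapt to an unknown number of factors, which is a different obstruction. We know of no earlier proof that over-specified least squares is inconsistent in a large panel with completely random missing.

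The proofs borrow three ideas. We count sign patterns of low rank matrices, as in Srebro et al. (2005). We obtain uniform lower bounds by the small-ball method of Koltchinskii and Mendelson (2015). We control sets of near-optimal points by slightly resampling the noise, a device used for Gaussian fields by Ding et al. (2015). Together these avoid any assumption that the estimated loadings are delocalized.

Section 2 contains the bounds for least squares and EM, Section 3 treats cross validation, and Section 4 concludes. Appendices A and B prove the theorems, and Appendix C proves the technical lemmas.

NOTATION. We write $\|A\|$ and $\|A\|_{\rm sp}$ for the Frobenius and spectral norms, $\langle A,B\rangle={\rm tr}(A'B)$, and $\circ$ for the entrywise product. $S_H(A,R)$ is a best rank-$R$ approximation of $A$. The $t$th row of a $T\times N$ matrix $A$, written as a column, is $A_t$. The vectors $e_1,\dots,e_N$ form the standard basis, and $\Pi_U$ is the orthogonal projector onto a subspace $U$. The letters $c$ and $K$ denote positive constants that do not depend on $(N,T)$ and may change from line to line.

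## 2 Least Squares with Too Many Factors

### 2.1 The estimators

Let $X=C+\varepsilon$ be a $T\times N$ panel with common component $C$. Let $G$ be the matrix of observation indicators $g_{it}$, and let $\bar G$ have entries $1-g_{it}$. For a matrix $M$ of rank at most $R$, define

$$Q(M)=\|(X-M)\circ G\|^2,\qquad Q_R^*=\inf_{{\rm rank}(M)\le R}Q(M),$$

$$\Delta_R(M)=Q(M)-Q_R^*,\qquad {\rm MSE}(M)=\frac{\|M-C\|^2}{NT}.$$

Up to normalization, $Q$ is the objective in SMJ's Remark 1. We call $\Delta_R(M)$ the excess loss. With $\tilde q$ the observed fraction of entries, SMJ's EM iterates are

$$\hat C^{(0)}=S_H(X\circ G/\tilde q,\,R),\qquad \hat C^{(\ell)}=S_H\big(X\circ G+\hat C^{(\ell-1)}\circ\bar G,\,R\big).\tag{2.1}$$

### 2.2 A lower bound with one noisy series

The integers $R_0$, $R$ and $k$ are fixed throughout.

**Assumption A.1** (i) $C$ is nonrandom and has rank $R_0$.

(ii) The $g_{it}$ are i.i.d. Bernoulli($q$) for a fixed $q\in(0,1)$, and are independent of $\varepsilon$.

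(iii) The $\varepsilon_{it}$ are independent $N(0,\sigma_i^2)$. For some $k\ge1$, the numbers $\sigma_1>\dots>\sigma_k>1$ are fixed, and $\sigma_i=1$ for $i>k$.

**Assumption A.2** $k=1$, and the first column of $C$ is zero.

These assumptions do not restrict the strength of the factors or the loadings of the other series.

**Theorem 2.1** *Suppose Assumptions A.1 and A.2 hold, $R>R_0$, and $\alpha\in(0,1)$. There are $c,K_0>0$, depending only on $(q,\sigma_1,R,\alpha)$, with the following property. If $N>R$ and $T\ge K_0N$, then with probability at least $1-\alpha$, every matrix $M$ of rank at most $R$ with $\Delta_R(M)\le cT$ satisfies*

$${\rm MSE}(M)\ \ge\ \frac{c\,T}{N\,(1+\Delta_R(M))}.$$

For comparison, with complete data $\|S_H(X,R)-C\|^2\le 8R\|\varepsilon\|_{\rm sp}^2$, so the mean squared error is $O_P(1/N)$. By transposition, Theorem 2.1 also covers one noisy period with zero common component when $N\ge K_0T$.

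**Remark 1 (The mechanism)** Take $C=0$ and $R=1$. Write the fitted loading vector as $e_1+\tau d$, where $d\perp e_1$ is a unit vector. In periods when series 1 is observed, a small $\tau$ lets the factor absorb the noisiest series. In the other periods the factor can be rescaled by $1/\tau$, so the fit there does not depend on $\tau$. Nothing in $Q$ resists a small $\tau$, and the imputed values of series 1 are of order $1/\tau$.

For a fixed $d$, the best $\tau$ is of order $T^{-1/2}$. The difficulty is that $d$ is fitted too and ranges over a sphere of dimension $N-2$, which could inflate $\tau$ to order $\sqrt{N/T}$. The main step of the proof shows that the near-optimal directions $d$ are too few for this to happen.

### 2.3 Several noisy series

The remaining results concern strong factors.

**Assumption A.3** (i) $R_0\ge1$ and $C=F\Lambda'$, where $F$ is $T\times R_0$ and $\Lambda$ is $N\times R_0$. The entries of $F$ and $\Lambda$ are uniformly bounded. The eigenvalues of $F'F/T$ and $\Lambda'\Lambda/N$ are bounded away from zero.

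(ii) $(N,T)\to\infty$ with $T/N\to\infty$ and $\ln T=o(N)$.

This allows, for example, $T\asymp N^{3/2}$, for which the usual conditions $\sqrt T/N\to0$ and $\sqrt N/T\to0$ hold. The next theorem does not require any loading to vanish.

**Theorem 2.2** *Suppose Assumptions A.1 and A.3 hold, $R>R_0$, and $\alpha\in(0,1)$. There is $c>0$ such that, for all large $(N,T)$ and with probability at least $1-\alpha$, every $M$ of rank at most $R$ with $\Delta_R(M)\le cT$ satisfies*

$${\rm MSE}(M)\ \ge\ \frac cN\left[\Big(\frac NT\Big)^{1/3}+\frac1N+\frac{\Delta_R(M)}T\right]^{-k/(R-R_0)}.$$

In particular, if $T\ge N^{1+\nu}$ for some $\nu\in(0,3]$ and $\Delta_R(M)\le1$, then

$${\rm MSE}(M)\ \ge\ c\,N^{\,k\nu/(3(R-R_0))-1}.\tag{2.2}$$

The exponent grows without bound in $k$, although all the variances may lie in $[1,1.01]$.

### 2.4 Upper bounds and the EM iterates

The following theorem shows that over-specification is responsible for the failure. It also shows that the dependence on the excess loss in Theorem 2.1 is exact over a range.

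**Theorem 2.3** *Suppose Assumptions A.1 and A.3 hold.*

*(i) If $M$ has rank at most $R_0$ and $\Delta_{R_0}(M)\le T$, then ${\rm MSE}(M)=O_P(1/N)$.*

*(ii) Suppose also that Assumption A.2 holds and $R>R_0$. For any nonrandom sequence $D$ with $(N/T)^{1/3}T\le D\le T$, there is $M$ of rank at most $R$ with $\Delta_R(M)=O_P(D)$ and ${\rm MSE}(M)=O_P(T/(ND))$.*

With the correct number of factors, SMJ's Remark 2 shows that the influence of the starting value decays like $(1-q)^\ell$. With one factor too many, the algorithm is much slower.

**Theorem 2.4** *Suppose Assumptions A.1–A.3 hold, $R>R_0$, and $\alpha\in(0,1)$. There are $c,K>0$ such that, for all large $(N,T)$ and with probability at least $1-\alpha$, the iterates (2.1) satisfy $\Delta_R(\hat C^{(0)})\le KT$ and*

$${\rm MSE}(\hat C^{(\ell)})\le\frac{K\ell}N,\qquad \Delta_R(\hat C^{(\ell)})\ge\frac{cT}{\ell}-1\qquad\text{for all }\ell\ge1 .$$

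**Remark 2 (Early stopping)** For a fixed number of iterations, Theorem 2.4 confirms in this model the rate that SMJ use. Theorem 2.1 shows that any fit with this rate must have excess loss at least of order $T$. Thus the over-specified EM estimator is rate optimal only while its excess loss remains of the same order as at the start.

## 3 Determining the Number of Factors via Cross Validation

Now suppose that $X$ is fully observed and that $G$ selects each entry for training with probability $q$. Fix $R_{\max}>R_0$. For each $R\le R_{\max}$, let $\bar C_R$ be any estimator of rank at most $R$ with $\Delta_R(\bar C_R)\le1$. We compare the criteria

$$CV^{\max}(R)=\big\|\big[X-S_H(\hat X,R)\big]\circ\bar G\big\|^2,\qquad \hat X=X\circ G+\bar C_{R_{\max}}\circ\bar G,$$

$$CV^{\rm own}(R)=\|(X-\bar C_R)\circ\bar G\|^2 .$$

The first is SMJ's criterion (3.3)–(3.5), and the second is the variant in their footnote 2. In both, the finite EM run is replaced by a nearly exact solution of the least squares problem. Let $\hat R^{\max}$ and $\hat R^{\rm own}$ be the minimizers over $\{0,\dots,R_{\max}\}$.

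**Theorem 3.1** *Suppose Assumptions A.1 and A.3 hold. Suppose also that either Assumption A.2 holds, or $T\ge N^{1+\nu}$ for some $\nu\in(0,3]$ with $k\nu>3(R_{\max}-R_0)$. Then*

$$P(\hat R^{\max}=0)\to1\qquad\text{and}\qquad P(\hat R^{\rm own}=R_0)\to1 .$$

The first criterion fails because the spurious imputations dominate the completed panel. Every nonzero truncation of $\hat X$ inherits them and predicts worse than zero does. SMJ's Theorem 3.2 therefore cannot be extended to fully optimized imputations, even in its claim about under-selection. This does not contradict their theorem for a fixed number of iterations.

## 4 Conclusion

Under random missing, an arbitrarily small fixed amount of heteroskedasticity can make over-specified least squares inconsistent. In our examples, solving the least squares problem more accurately forces a larger imputation error. Over-specified imputation should therefore be regularized or stopped early.

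Three questions remain open. We have not found the smallest ratio $T/N$ at which the failure occurs. We have no matching upper bound when the excess loss is of constant order. We also have not shown that the particular sequence (2.1) eventually reaches a small excess loss. For that sequence we prove that it cannot do so quickly, and that it imputes badly if it ever does.

## APPENDIX

## A Proofs of the main results in Section 2

Let $\gamma=N/T\le1$ and $G_t={\rm diag}(g_{1t},\dots,g_{Nt})$. We take $R\ge R_0$ and $N\ge R+k$.

For a subspace $U\subset\mathbb R^N$, let $P_t(U)$ be the projector onto $G_tU$, and put $P_t^\perp(U)=G_t-P_t(U)$. The projectors $\mathcal P_U$ and $\mathcal P_U^\perp$ apply these to the rows of a $T\times N$ matrix. Put $L(U)=\|\mathcal P_U^\perp X\|^2$. If the rows of $M$ lie in $U$, then

$$Q(M)=L(U)+\|M\circ G-\mathcal P_UX\|^2.\tag{A.1}$$

Hence $Q_R^*=\inf_{\dim U=R}L(U)$. Expanding the square gives

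$$L(U)-\|\varepsilon\circ G\|^2=\|\mathcal P_U^\perp C\|^2+2\langle\mathcal P_U^\perp C,\varepsilon\rangle-\|\mathcal P_U\varepsilon\|^2.\tag{A.2}$$

Call a subspace *generic* if all maximal minors of a basis matrix are nonzero. Generic subspaces are dense, and they maximize $\dim G_tU$ for every $t$. Since $Q$ and MSE are continuous, it suffices to prove Theorems 2.1 and 2.2, with a slightly larger threshold on $\Delta_R$, for matrices whose rows lie in a generic $R$-dimensional $U$.

We use the following objects.

- For $j\le k$, $S_j$ is the set of periods whose first observed series is $j$. The set $S_{k+1}$ contains the periods in which series $1,\dots,k$ are all missing.
- $H_j={\rm span}(e_{j+1},\dots,e_N)$.
- A *pair* $(V,d)$ consists of a subspace $V$ of dimension at most $R$ and a unit vector $d\perp V$. We write $V+d$ for their span, $d_t=P_t^\perp(V)d$, and $a_t=\|d_t\|^2\le1$.
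- $h_{it}(U)=\|P_t(U)e_i\|^2$ is the leverage of series $i$ in period $t$.
- $\lambda(U)=\min\{\|\Pi_{H_k}u\|^2:u\in U,\ \|u\|=1\}$.
- $\theta(U)=\|(I-\Pi_U)\Pi_\Lambda\|_{\rm sp}$, where $\Lambda$ also denotes its column space.

The proofs rest on three lemmas, all under Assumption A.1.

**Lemma A.1** *Treat $G$ as an arbitrary fixed mask.*

*(i) $\Gamma=\sup_{\dim U\le2R}\|\mathcal P_U\varepsilon\|^2$ satisfies $E\Gamma\le KT$.*

*(ii) Let $\Xi$ be the smallest number such that, for all $U$ with $\dim U\le R$ and all pairs in $H_1$ with $\dim V<R$,*

$$\big|\|\mathcal P_U\varepsilon\|^2-E\|\mathcal P_U\varepsilon\|^2\big|\le\Xi,\qquad \langle\mathcal P_U^\perp C,\varepsilon\rangle^2\le\Xi\,\|\mathcal P_U^\perp C\|^2,$$

$$\Big|\sum_{t\in S_1}a_t(\varepsilon_{1t}^2-\sigma_1^2)\Big|\le\Xi,\qquad \Big|\sum_{t\in S_1}\big(\langle d_t,\varepsilon_t\rangle^2-a_t\big)\Big|\le\Xi .$$

*Then $E\Xi\le K\gamma^{1/3}T$. The constants do not depend on $G$ or $C$.*

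Part (i) implies $\|\varepsilon\circ G\|_{\rm sp}^2\le\Gamma$. It also implies, for every $M$ of rank at most $R$,

$$\Big|Q(M)-\|\varepsilon\circ G\|^2-\|(M-C)\circ G\|^2\Big|\le2\sqrt\Gamma\,\|(M-C)\circ G\|.\tag{A.3}$$

**Lemma A.2** *Each of the following holds with probability at least $1-K\gamma$. In (i)–(iii) the constants do not depend on $C$.*

*(i) $\sum_{t\in S_j}a_t\ge cT$ for all $j\le k$ and all pairs in $H_j$.*

*(ii) For all generic $U$ of dimension $R$ and all $M$ with rows in $U$,*

$$\sqrt{\lambda(U)}\,\|M-C\|\ \ge\ c\sqrt T-\sqrt{Q(M)-L(U)} .$$

*(iii) If $k=1$, then for $S\in\{S_1,S_2\}$ and all $W,\tilde W\subset H_1$ of equal dimension at most $R$,*

$$\sum_{t\in S}\|(P_t(W)-P_t(\tilde W))X_t\|^2\ \ge\ cT\,\|\Pi_W-\Pi_{\tilde W}\|_{\rm sp}^2 .$$

*(iv) Under Assumption A.3(i), $\|\mathcal P_U^\perp C\|^2\ge cNT\,\theta(U)^2$ for all $U$ with $\dim U\le R$.*

For $m=R-R_0\ge1$, put $\mathcal D(U)=\sum_t\sum_{i\le k}(\sigma_i^2-1)h_{it}(U)$. Let $\mathcal D^*$ be the sum, over all periods, of the weights $\sigma_i^2-1$ of the first $m$ series observed in that period (or of all observed series, if there are fewer).

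**Lemma A.3** *If $R>R_0$, then every $R$-dimensional $U$ satisfies*

$$\tfrac12\|\mathcal P_U^\perp C\|^2+\mathcal D^*-\mathcal D(U)\ \le\ L(U)-Q_R^*+4\Xi .$$

We also record a formula for the leverages. Let $U$ be generic of dimension $R$, and let $j\le k$. Then

$$\Pi_{H_{j-1}}U=V\oplus{\rm span}(e_j+\tau_jd)$$

for a pair $(V,d)$ in $H_j$ with $\dim V=R-1$ and some $\tau_j\in(0,\infty)$. For $t\in S_j$, the space $G_tU$ is the orthogonal sum of $G_tV$ and the line through $e_j+\tau_jd_t$. Put $\omega_j=\tau_j^2/(1+\tau_j^2)$. On the event in Lemma A.2(i),

$$\sum_{t\in S_j}(1-h_{jt})=\sum_{t\in S_j}\frac{\tau_j^2a_t}{1+\tau_j^2a_t}\ \ge\ \omega_j\sum_{t\in S_j}a_t\ \ge\ cT\omega_j .\tag{A.4}$$

**Proof of Theorem 2.1.** We will choose a small $\eta$, then a large $A\ge\eta^{-2}$, and finally a large $K_0$. Until the last line, $c$ and $K$ may depend on $\alpha$ but not on $\eta$ or $A$.

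*Step 1: the limit problem.* Let $\phi=(V,d)$ range over the pairs in $H_1$ with $\dim V=R-1$, and let $U=V\oplus{\rm span}(e_1+\tau d)$ with $\tau>0$.

Work in the space of matrices supported on the observed entries of series $2,\dots,N$. Let $z$ be the restriction of $\varepsilon$ to these entries, and put $Y=C\circ G+z$. Let $\mathcal P_\phi$ act as $P_t(V)$ for $t\in S_1$ and as $P_t(V+d)$ for $t\in S_2$. Let $\mathcal P_\phi^\perp$ be the complementary projector in this space, and define

$$L_0(\phi)=\|\mathcal P_\phi^\perp Y\|^2,\qquad L_0^*=\inf_\phi L_0(\phi).$$

For $t\in S_1$, put $x_t=X_{1t}=\varepsilon_{1t}$, $r_t=P_t^\perp(V)Y_t$, and $\rho_t(\phi)=\langle d,r_t\rangle=\langle d_t,Y_t\rangle$. The contribution of this period to $L(U)$ is

$$\min_b\big\{(x_t-b)^2+\|r_t-b\tau d_t\|^2\big\}=x_t^2+\|r_t\|^2-\frac{(x_t+\tau\rho_t)^2}{1+\tau^2a_t}.$$

For $t\in S_2$ we have $G_tU=G_t(V+d)$. Therefore

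$$L(U)=L_0(\phi)+\sum_{t\in S_1}\frac{\tau^2(a_tx_t^2-\rho_t^2)-2\tau x_t\rho_t}{1+\tau^2a_t}.\tag{A.5}$$

Letting $\tau\to0$ shows that $Q_R^*\le L_0^*$. The same identity with $C$ in place of $X$, together with $\rho_t^2\le a_t\|r_t\|^2$, gives

$$\|\mathcal P_\phi^\perp C\|^2\le(1+\tau^2)\,\|\mathcal P_U^\perp C\|^2.\tag{A.6}$$

*Step 2: the near-minimizers of $L_0$ have small Gaussian width.* Condition on $G$. Let $\tilde z$ be an independent copy of $z$, and let $\tilde E$ integrate over $\tilde z$ only. Define

$$\mathcal F_u=\{\phi:L_0(\phi)\le L_0^*+u\},\qquad \mu(\phi)=\mathcal P_\phi Y-C\circ G=\mathcal P_\phi z-\mathcal P_\phi^\perp C,$$

$$w_u=\tilde E\sup_{\phi\in\mathcal F_u}\langle\mu(\phi),\tilde z\rangle .$$

Apply Lemma A.1(ii) to the two masks that keep series $2,\dots,N$ on $S_1$ and on $S_2$, and add the results. This gives $\Xi_0=\Xi_0(z)$ with $E\Xi_0\le K\gamma^{1/3}T$ such that, for all $\phi$,

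$$\big|\|\mathcal P_\phi z\|^2-{\rm rank}\,\mathcal P_\phi\big|\le\Xi_0,\qquad \langle\mathcal P_\phi^\perp C,z\rangle^2\le\Xi_0\|\mathcal P_\phi^\perp C\|^2 .$$

Put

$$f(\phi,z)=L_0(\phi)-\|z\|^2=\|\mathcal P_\phi^\perp C\|^2+2\langle\mathcal P_\phi^\perp C,z\rangle-\|\mathcal P_\phi z\|^2,\qquad f^*(z)=\inf_\phi f(\phi,z).$$

Let $n_0\le RT$ be the largest rank of any $\mathcal P_\phi$. Then $f(\phi,z)\ge\frac12\|\mathcal P_\phi^\perp C\|^2-3\Xi_0-n_0$ for all $\phi$. Since $R_0\le R-1$, some $V\subset H_1$ contains the rows of $C$. Approximating such a pair by pairs with $V$ and $V+d$ generic in $H_1$ gives $f^*(z)\le\Xi_0-n_0$. Hence, on $\mathcal F_u$,

$$\|\mathcal P_\phi^\perp C\|^2\le2u+8\Xi_0,\qquad \|\mu(\phi)\|^2\le RT+2u+9\Xi_0.\tag{A.7}$$

The function $f^*$ is the infimum of the affine functions $z\mapsto\|y\|^2-2\langle y,z\rangle$, over all $y$ such that $y+C\circ G$ is in the range of some $\mathcal P_\phi$. It is therefore concave. If $y^*$ is a limit point of $\mu(\phi)$ along a minimizing sequence, then $-2y^*$ is a supergradient. So (A.7) gives $E\|\nabla f^*\|^2\le KT$.

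For $s\in(0,1]$, let $\beta=\sqrt{1-s^2}$ and $z_s=\beta z+s\tilde z$. Expand $f^*$ in Hermite polynomials and use $1-\beta^j\le js^2$ to obtain

$$E\big(f^*(z)-f^*(z_s)\big)^2\le2s^2E\|\nabla f^*\|^2\le Ks^2T.$$

Thus $J_s=s^{-1}\tilde E|f^*(z)-f^*(z_s)|$ satisfies $EJ_s^2\le KT$.

Direct expansion gives

$$\begin{aligned}f(\phi,z_s)-f(\phi,z)={}&-2s\langle\mu(\phi),\tilde z\rangle-2(1-\beta)\langle\mathcal P_\phi^\perp C,z\rangle\\&+s^2\big(\|\mathcal P_\phi z\|^2-\|\mathcal P_\phi\tilde z\|^2\big)+2s(1-\beta)\langle\mathcal P_\phi z,\mathcal P_\phi\tilde z\rangle .\end{aligned}$$

For $\phi\in\mathcal F_u$, the left side is at least $f^*(z_s)-f^*(z)-u$. By (A.7), the last three terms sum to at most $Ks^2(u+\Xi_0(z)+\Xi_0(\tilde z))+Ks^3T$. Rearranging, taking the supremum, and applying $\tilde E$ yields

$$w_u\le J_s+K\big\{u/s+s(u+\Xi_0+E\Xi_0)+s^2T\big\}.$$

Let $\mathcal U$ be the set of numbers $2^jA$, $j\ge0$, that do not exceed $\bar u=\eta^6T$. For $u\in\mathcal U$ take $s=\eta^{-1}\sqrt{u/T}\le\eta^2$. By Chebyshev's inequality, $J_s\le\eta\sqrt{uT}$ for all $u\in\mathcal U$, except with probability at most $\sum_{u}K/(\eta^2u)\le K/(\eta^2A)$. If also $\Xi_0+E\Xi_0\le\eta^2T$, then

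$$w_u\le K\eta\sqrt{uT}\qquad\text{for all }u\in\mathcal U.\tag{A.8}$$

*Step 3: the linear term in (A.5).* Suppose in addition that $\|z\|_{\rm sp}\le K\sqrt T$ and that the conclusion of Lemma A.2(iii) holds. All these events depend only on $(G,z)$.

Let $r(\phi)$ be the matrix with rows $r_t$, $t\in S_1$. It is a submatrix of $z-\mu(\phi)$, and $\rho(\phi)=r(\phi)d$. By (A.7), on $\mathcal F_{\bar u}$,

$$\|\rho(\phi)\|\le\|r(\phi)\|_{\rm sp}\le K\sqrt T .$$

Take two pairs $\phi=(V,d)$ and $\psi=(\tilde V,\tilde d)$ in $\mathcal F_{\bar u}$. Apply Lemma A.2(iii) to $V,\tilde V$ on $S_1$, and to $V+d,\tilde V+\tilde d$ on $S_2$. Since $dd'=\Pi_{V+d}-\Pi_V$, this gives

$$\min_\pm\|d\pm\tilde d\|\le\sqrt2\,\|dd'-\tilde d\tilde d'\|_{\rm sp}\le KT^{-1/2}\|\mu(\phi)-\mu(\psi)\|.$$

Also $\|r(\phi)-r(\psi)\|\le\|\mu(\phi)-\mu(\psi)\|$. Hence

$$\min_\pm\|\rho(\phi)\pm\rho(\psi)\|\le K\|\mu(\phi)-\mu(\psi)\|.$$

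Given $(G,z)$, the vector $x=(x_t)_{t\in S_1}$ is $N(0,\sigma_1^2I)$. So the increments of $Z_\phi=|\langle x,\rho(\phi)\rangle|$ have sub-Gaussian norm at most $K\|\mu(\phi)-\mu(\psi)\|$. Talagrand's comparison theorem states that for such a process, $E\sup|Z_\phi-Z_\psi|$ is at most a constant times the Gaussian width of the set of vectors $\mu(\phi)$; see Talagrand (2014, Chapter 2) or Vershynin (2018, Section 8.6). By (A.8),

$$E\Big[\sup_{\mathcal F_u}Z_\phi\,\Big|\,G,z\Big]\le K(\sqrt T+w_u)\le K\eta\sqrt{uT},\qquad u\in\mathcal U .$$

The supremum is $K\sqrt T$-Lipschitz in $x$, so its conditional variance is at most $KT$. Apply Chebyshev's inequality and sum over $u\in\mathcal U$ again. Write $v(\phi)=L_0(\phi)-L_0^*$. Except with probability $K/(\eta^2A)$,

$$|\langle x,\rho(\phi)\rangle|\le K\eta\sqrt{T\,(A+v(\phi))}\qquad\text{whenever }v(\phi)\le\bar u/2.\tag{A.9}$$

*Step 4: conclusion.* Work on the intersection of the preceding events, those in Lemma A.2(i)–(ii), and $\{\Gamma\le KT,\ \Xi\le\eta^{14}T\}$. For any $\eta$, Markov's inequality and the bounds above let us choose $A$ and then $K_0$ so that $A\le\bar u$ and this intersection has probability at least $1-\alpha$.

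Let $M$ have rows in a generic $U=V\oplus{\rm span}(e_1+\tau d)$, and suppose $\Delta=\Delta_R(M)\le\eta^{14}T$. Here $\mathcal D^*-\mathcal D(U)=(\sigma_1^2-1)\sum_{S_1}(1-h_{1t})$. So Lemma A.3, (A.4) and (A.6) give, for small $\eta$,

$$\tau\le K\eta^7,\qquad \|\mathcal P_\phi^\perp C\|\le K\eta^7\sqrt T .$$

Since $\rho_t=\langle d_t,\varepsilon_t\rangle+\langle d,P_t^\perp(V)C_t\rangle$, Lemma A.1(ii) gives $\|\rho\|^2\le\sum_{S_1}a_t+K\eta^7T$. Therefore

$$\sum_{S_1}a_tx_t^2-\|\rho\|^2\ \ge\ (\sigma_1^2-1)\sum_{S_1}a_t-K\eta^7T\ \ge\ cT .$$

Replacing the denominators in (A.5) by one costs at most $2\tau^3(\|x\|^2+\|\rho\|^2)\le K\tau^3T$. Hence, for some $c_1>0$ independent of $\eta$,

$$\Delta\ \ge\ L(U)-L_0^*\ \ge\ v(\phi)+c_1T\tau^2-2\tau|\langle x,\rho\rangle| .\tag{A.10}$$

The crude bound $|\langle x,\rho\rangle|\le KT$ shows that $v(\phi)\le K\eta^7T\le\bar u/2$, so (A.9) applies. Inserting it into (A.10) gives, for small $\eta$,

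$$\Delta\ \ge\ v(\phi)+\tfrac12c_1T\tau^2-K\eta^2\big(A+v(\phi)\big)\ \ge\ \tfrac12c_1T\tau^2-A .$$

Finally, $\lambda(U)=\omega_1\le\tau^2$ and $Q(M)-L(U)\le\Delta$. By Lemma A.2(ii),

$$\|M-C\|^2\ \ge\ \frac{cT}{\tau^2}\ \ge\ \frac{cT^2}{A+\Delta}.$$

Divide by $NT$ and absorb $A$ and $\eta$ into $c$. ■

The next proofs use the following consequence of Hoeffding's inequality and $\ln T=o(N)$. Let $W$ be a nonrandom subspace of dimension at most $R$ whose unit vectors have entries bounded by $K/\sqrt N$. Then, with probability tending to one,

$$\|G_tw\|^2\ge q\|w\|^2/2\qquad\text{for all }w\in W\text{ and all }t.\tag{A.11}$$

Under Assumption A.3 this applies to $W=\Lambda$.

**Proof of Theorem 2.2.** Work on the event where $\Xi\le K\gamma^{1/3}T$, the conclusions of Lemma A.2(i), (ii) and (iv) hold, and (A.11) holds for $\Lambda$. Let $M$ have rows in a generic $U$, with $\Delta=\Delta_R(M)\le cT$.

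Since $\mathcal D(U)\le KT$, Lemma A.3 gives $\|\mathcal P_U^\perp C\|^2\le KT$. Thus $\theta(U)\le K/\sqrt N$. The subspace $\hat\Lambda=\Pi_U\Lambda$ of $U$ then has dimension $R_0$, and each of its unit vectors $w$ is within $K/\sqrt N$ of a unit vector in $\Lambda$. It follows that

$$\max_i|w_i|\le K/\sqrt N,\qquad \min_t\|G_tw\|\ge c.\tag{A.12}$$

So $h_{it}(\hat\Lambda)\le K/N$. Because $P_t(U)-P_t(\hat\Lambda)$ is a projector of rank at most $m$, we obtain $\sum_{i\le k}h_{it}(U)\le m+K/N$.

Fix $t\in S_j$ with $j\le k$. Let $I$ consist of the first $m$ observed series among $1,\dots,k$, or all of them if there are fewer. Let $\chi$ be the weight $\sigma_i^2-1$ of the next observed series among $1,\dots,k$, or zero if there is none. The contribution of period $t$ to $\mathcal D^*-\mathcal D(U)$ is at least

$$\sum_{i\in I}(\sigma_i^2-1-\chi)(1-h_{it})-\frac KN\ \ge\ c\,(1-h_{jt})-\frac KN,$$

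because the variances are strictly ordered. Periods in $S_{k+1}$ contribute zero. Lemma A.3 and (A.4) now give

$$\omega_j\le K\delta\quad\text{for all }j\le k,\qquad\text{where }\delta=\gamma^{1/3}+1/N+\Delta/T .$$

Let $B$ be an orthonormal basis of $U$. Deleting coordinate $j$ multiplies $R$-dimensional volumes in $\Pi_{H_{j-1}}U$ by $\sqrt{\omega_j}$. Hence

$$\det(B'\Pi_{H_k}B)=\prod_{j\le k}\omega_j\le K\delta^k .$$

By (A.12), at least $R_0$ eigenvalues of $B'\Pi_{H_k}B$ exceed $1/2$. Its smallest eigenvalue is $\lambda(U)$, so $\lambda(U)\le K\delta^{k/m}$. Lemma A.2(ii) completes the proof. ■

**Proof of Theorem 2.3.** (i) Since $Q(M)\le Q(C)+T$, inequality (A.3) gives $\|(M-C)\circ G\|^2=O_P(T)$. Let $U$ be an $R_0$-dimensional space containing the rows of $M$. Then $\|\mathcal P_U^\perp C\|^2=O_P(T)$, so $\theta(U)^2=O_P(1/N)$ by Lemma A.2(iv).

By (A.11), with probability tending to one $\|G_tu\|\ge c\|u\|$ for all $u\in U$ and all $t$. Taking $u=M_t-\Pi_UC_t$ gives

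$$\|M_t-C_t\|\le K\big(\|G_t(M_t-C_t)\|+\|(I-\Pi_U)C_t\|\big).$$

Square and sum over $t$ to obtain $\|M-C\|^2=O_P(T)$.

(ii) Split series $2,\dots,N$ into $R$ groups of nearly equal size. Choose $R-R_0$ orthonormal vectors in $H_1$ that are constant on each group and orthogonal to $\Lambda$. Together with $\Lambda$ they span a space $W$ satisfying (A.11). Let $d$ be one of the added vectors, and let $V$ be its orthogonal complement in $W$. Put $\tau^2=D/T$ and $U=V\oplus{\rm span}(e_1+\tau d)$.

Then $\|G_tu\|\ge c\tau\|u\|$ on $U$. Let $M$ be the matrix with rows in $U$ and $M\circ G=\mathcal P_UX$. The rows of $C$ lie in $U$, so

$$\|M-C\|^2\le K\tau^{-2}\|\mathcal P_U\varepsilon\|^2=O_P(T^2/D).$$

By (A.2) and Lemma A.1(ii),

$$L(U)-\|\varepsilon\circ G\|^2\le\Xi-RT-\mathcal D(U),\qquad Q_R^*-\|\varepsilon\circ G\|^2\ge-2\Xi-RT-(\sigma_1^2-1)|S_1| .$$

Since $1-h_{1t}\le\tau^2$ on $S_1$, we get $\Delta_R(M)\le3\Xi+KT\tau^2=O_P(D)$. ■

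**Proof of Theorem 2.4.** The matrix $C\circ G-qC$ has independent, centered, bounded entries, so its spectral norm is $O_P(\sqrt T)$ (Vershynin, 2018, Theorem 4.4.5). Also $\tilde q-q=O_P((NT)^{-1/2})$. Hence $\|X\circ G/\tilde q-C\|_{\rm sp}=O_P(\sqrt T)$, and $\|\hat C^{(0)}-C\|^2=O_P(T)$.

By (A.3), $Q(\hat C^{(0)})\le\|\varepsilon\circ G\|^2+O_P(T)$ and $Q_R^*\ge\|\varepsilon\circ G\|^2-\Gamma$. So $\Delta_R(\hat C^{(0)})=O_P(T)$.

The matrix $\hat C^{(\ell-1)}$ is a competitor in the approximation problem that defines $\hat C^{(\ell)}$. This gives the usual descent inequality

$$Q(\hat C^{(\ell)})+\|(\hat C^{(\ell)}-\hat C^{(\ell-1)})\circ\bar G\|^2\le Q(\hat C^{(\ell-1)}).$$

By the Cauchy–Schwarz inequality, $\|(\hat C^{(\ell)}-\hat C^{(0)})\circ\bar G\|^2\le\ell\,\Delta_R(\hat C^{(0)})$. By monotonicity and (A.3), $\sup_\ell\|(\hat C^{(\ell)}-C)\circ G\|^2=O_P(T)$. These bounds prove the claim about the MSE.

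By Theorem 2.1, for each $\ell$ either $\Delta_R(\hat C^{(\ell)})>cT$ or $1+\Delta_R(\hat C^{(\ell)})\ge cT/(K\ell)$. Both cases give the last claim. ■

## B Proof of the main result in Section 3

**Proof of Theorem 3.1.** By Theorem 2.1 or (2.2), $\|\bar C_R\|^2/(NT)\to\infty$ in probability for each $R_0<R\le R_{\max}$. In addition, $\|X\|^2=O_P(NT)$ and $Q(\bar C_R)\le\|X\|^2+1$.

Consider $CV^{\max}$, and put $b=\|\bar C_{R_{\max}}\|$. Since $\|\hat X-\bar C_{R_{\max}}\|^2=Q(\bar C_{R_{\max}})$, we have

$$\|\hat X\|=b\,(1+o_P(1)),\qquad \|\hat X\|_{\rm sp}\ge b\,(1+o_P(1))/\sqrt{R_{\max}} .$$

For $R\ge1$, let $Z=S_H(\hat X,R)$. Then $\|Z\|\ge\|\hat X\|_{\rm sp}$ and

$$\|Z\|^2=\langle Z,\hat X\rangle\le\|Z\|\,\|X\|+\|Z\circ\bar G\|\,\|\hat X\| .$$

Hence $\|Z\circ\bar G\|\ge b(1+o_P(1))/R_{\max}$, and $CV^{\max}(R)/(NT)\to\infty$ in probability. Since $CV^{\max}(0)\le\|X\|^2$, the first claim follows.

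Now consider $CV^{\rm own}$. Theorem 2.3(i) gives

$$CV^{\rm own}(R_0)=\|\varepsilon\circ\bar G\|^2+o_P(NT).$$

For $R>R_0$, the criterion equals $\|X-\bar C_R\|^2-Q(\bar C_R)$, which diverges in probability after division by $NT$.

For $R<R_0$, the row space $U$ of $\bar C_R$ has $\theta(U)=1$. Apply Lemma A.2(iv) and (A.3) to the Bernoulli($1-q$) mask $\bar G$. Both are uniform over fits. With probability tending to one they give $\|(\bar C_R-C)\circ\bar G\|^2\ge cNT$ and

$$CV^{\rm own}(R)\ge\|\varepsilon\circ\bar G\|^2+cNT/2 .$$

The second claim follows. ■

## C Proofs of the technical lemmas

We use two published facts.

**(F1)** Suppose a class of sets is defined by a Boolean formula in $s$ polynomial equalities or inequalities of degree at most $D$, with $p$ real parameters. Then its VC dimension is at most $2p\log_2(8eDs)$ (Goldberg and Jerrum, 1995, Theorem 2.2).

**(F2)** A class of VC dimension $v$ has covering numbers at most $(K/\delta)^{Kv}$ at radius $\delta\in(0,1)$, in $L_1$ or $L_2$ of any probability measure (Vershynin, 2018, Section 8.3).

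Call a family of events $E_t(\vartheta)$ *simple* if $\vartheta$ has at most $KN$ coordinates and $E_t(\vartheta)$ is given by a formula as in (F1), with bounded $s$ and $D$, in $\vartheta$ and $(G_t,\varepsilon_t,C_t)$. The periods are independent. So (F1), (F2), symmetrization, Dudley's entropy bound and the bounded differences inequality give

$$E\sup_\vartheta\Big|\sum_t\big[\mathbf 1\{E_t(\vartheta)\}-P(E_t(\vartheta))\big]\Big|^2\le KNT.\tag{C.1}$$

This also holds for a fixed $G$. By integrating over level sets, it extends to functions bounded by $\kappa$ that have simple level sets, with $K\kappa^2NT$ on the right.

We parametrize subspaces by basis matrices $B$. The projector $P_t(U)$ is found by selecting a maximal independent set of columns of $G_tB$, using Gram determinants, and then applying Cramer's rule. It is thus piecewise rational, with the number of pieces and the degrees bounded in terms of $R$. Square roots can be removed by squaring. All the families used below are therefore simple.

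**Proof of Lemma A.1.** Put $\xi_t(U)=\|P_t(U)\varepsilon_t\|$, and fix a set $S$ of periods. The quantity $\sup_{\dim U\le2R}\sum_{t\in S}\xi_t^2$ equals $\sup_y\langle\varepsilon,y\rangle^2$. Here $y$ ranges over the unit-norm matrices $(AB')\circ G$ supported on $S$, where $A$ and $B$ have $2R$ columns.

By (F1), the half-spaces with these normals have VC dimension at most $K(N+|S|)$. The standard Gaussian measure of the symmetric difference of two such half-spaces is the angle between their normals divided by $\pi$. By (F2), the set of normals therefore has Euclidean covering numbers at most $(K/\delta)^{K(N+|S|)}$.

Now apply Dudley's bound, Gaussian concentration, and a union bound over $S$. For each $x>0$, with probability at least $1-e^{-x}$,

$$\sup_U\sum_{t\in S}\xi_t^2\le K\big\{N+x+|S|\ln(eT/|S|)\big\}\qquad\text{for all nonempty }S .$$

Taking $S$ to be all periods proves (i).

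Let $\kappa^2=\gamma^{-1/6}$. Subtract $\kappa^2|S|$ from both sides and maximize over $S$. This gives

$$E\sup_U\sum_t(\xi_t^2-\kappa^2)_+\le K\big(N+Te^{-\kappa^2/K}\big)\le KN.\tag{C.2}$$

The first, third and fourth bounds in (ii) concern centered sums of terms that lie between $0$ and $\xi_t(U)^2$. In the third and fourth, take $U={\rm span}(V,d,e_1)$. Truncate these terms at $\kappa^2$. By (C.1) and (C.2), the expected supremum is at most

$$K\big(\kappa^2\sqrt{NT}+N\big)\le K\gamma^{1/3}T .$$

For the second bound, suppose $\mathcal P_U^\perp C\ne0$. Let $b_t=\|P_t^\perp(U)C_t\|/s$, with $s$ chosen so that $\sum_tb_t^2=T$. Let $\zeta_t$ be the component of $\varepsilon_t$ along $P_t^\perp(U)C_t$, or zero if that vector vanishes. Then $|\zeta_t|\le\xi_t(U^+)$, where $U^+$ is spanned by $U$ and the rows of $C$.

Let $\bar\zeta_t$ be $\zeta_t$ clipped to $[-\kappa,\kappa]$, and let $\bar b_t=\min(b_t,\gamma^{-1/4})$. Since $b_t-\bar b_t\le\gamma^{1/4}b_t^2$,

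$$\Big|\sum_tb_t\zeta_t\Big|\le\Big|\sum_t\bar b_t\bar\zeta_t\Big|+\kappa\gamma^{1/4}T+\Big\{T\sum_t\big(\xi_t(U^+)^2-\kappa^2\big)_+\Big\}^{1/2}.$$

The first sum has mean zero by symmetry. Apply (C.1) to it, treating $s$ as an extra parameter, and apply (C.2) to the last term. Since $\langle\mathcal P_U^\perp C,\varepsilon\rangle^2/\|\mathcal P_U^\perp C\|^2=T^{-1}(\sum_tb_t\zeta_t)^2$, the expected supremum of this ratio is at most $K\kappa^2\gamma^{1/2}T=K\gamma^{1/3}T$. ■

**Proof of Lemma A.2.** For a pair $(V,d)$, let $B_V$ be an orthonormal basis of $V$, and put $B=(B_V,d)$. If $\det(B'G_tB)>0$, then

$$a_t=\frac{\det(B'G_tB)}{\det(B_V'G_tB_V)}\ \ge\ \det(B'G_tB).$$

Otherwise the inequality $a_t\ge\det(B'G_tB)$ is trivial. By the Cauchy–Binet formula, $E\det(B'G_tB)=q^{\dim V+1}$. Since $a_t\le1$, every pair satisfies

$$P\big(a_t\ge q^{R+1}/2\big)\ \ge\ q^{R+1}/2.\tag{C.3}$$

In each part we find a simple family of events whose probabilities sum to at least $cT$ for every parameter value. By (C.1), with probability at least $1-K\gamma$, at least $cT/2$ of these events occur, for all parameter values simultaneously.

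(i) The event $t\in S_j$ has fixed positive probability and is independent of $a_t$. Use the events $\{t\in S_j,\ a_t\ge q^{R+1}/2\}$.

(ii) Let the unit vector $u\in U$ attain $\lambda=\lambda(U)>0$. Put $d=\Pi_{H_k}u/\sqrt\lambda$ and $V=\Pi_{H_k}(U\cap u^\perp)$. The minimizing property of $u$ gives $d\perp V$.

For $t\in S_{k+1}$, we have $d_t\in G_tU$ and $\langle d_t,G_tM_t\rangle=\sqrt\lambda\,a_t\langle M_t,u\rangle$. Hence

$$\sqrt\lambda\,a_t\langle M_t-C_t,u\rangle=y_t+\big\langle d_t,\,G_tM_t-P_t(U)X_t\big\rangle,$$

where $y_t=\langle d_t,X_t\rangle-\sqrt\lambda\,a_t\langle C_t,u\rangle$. Given $G_t$, the variable $y_t$ is Gaussian with variance $a_t$. By (C.3), the events $\{t\in S_{k+1},\ |y_t|\ge c\}$ have probability at least $c$. So $\sum_{S_{k+1}}y_t^2\ge cT$ uniformly in $U$. Take Euclidean norms over $S_{k+1}$ and use (A.1).

(iii) Let $s=\|\Pi_W-\Pi_{\tilde W}\|_{\rm sp}>0$. Some unit vector $w\in\tilde W$ satisfies $w-\Pi_Ww=sd$, with $d$ a unit vector. Then

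$$\|P_t(W)-P_t(\tilde W)\|_{\rm sp}\ \ge\ \|P_t^\perp(W)w\|=s\sqrt{a_t},$$

where $a_t$ belongs to the pair $(W,d)$. Given $G_t$, the component of $X_t$ along a leading singular vector of this difference is Gaussian with unit variance. Its absolute value exceeds $1/2$ with probability at least $1/2$. Use the events $\{t\in S,\ \|(P_t(W)-P_t(\tilde W))X_t\|\ge cs\}$, with $s$ as an extra parameter.

(iv) Put $\delta_t=\|(I-\Pi_U)C_t\|$. Assumption A.3(i) gives $\delta_t^2\le KN\theta(U)^2$ and $\sum_t\delta_t^2\ge cNT\theta(U)^2$. So $\delta_t^2\ge cN\theta(U)^2$ in at least $cT$ periods. By (C.3), $\|P_t^\perp(U)C_t\|\ge c\delta_t$ with probability at least $c$. Use the events $\{\|P_t^\perp(U)C_t\|^2\ge cN\theta(U)^2\}$, with $\theta(U)$ as an extra parameter. ■

**Proof of Lemma A.3.** Let $n^*$ be the rank of $\mathcal P_U$ for generic $U$, which is the largest possible. Given $G$, we have $E\|\mathcal P_U\varepsilon\|^2={\rm rank}\,\mathcal P_U+\mathcal D(U)$. By (A.2) and the definition of $\Xi$,

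$$L(U)-\|\varepsilon\circ G\|^2\ \ge\ \tfrac12\|\mathcal P_U^\perp C\|^2-3\Xi-n^*-\mathcal D(U).$$

It remains to show that $Q_R^*-\|\varepsilon\circ G\|^2\le\Xi-n^*-\mathcal D^*$.

Take an $N\times m$ matrix $A$ in which any $m$ rows are linearly independent. Put $D_y={\rm diag}(y^k,\dots,y,1,\dots,1)$. Let $U^y$ be an $R$-dimensional space containing the rows of $C$ and the columns of $D_yA$.

Suppose $i\le k$ is among the first $m$ series observed in period $t$. Choose $b$ so that $Ab$ equals one at $i$ and zero at the earlier observed series. Then $y^{-(k+1-i)}G_tD_yAb\to e_i$ as $y\to\infty$, so $h_{it}(U^y)\to1$. Thus $\liminf_{y\to\infty}\mathcal D(U^y)\ge\mathcal D^*$.

The distance from a fixed vector to $G_tU$ is upper semicontinuous in $U$. We may therefore perturb the spaces $U^y$ to obtain generic spaces $U_n$ with $\|\mathcal P_{U_n}^\perp C\|\to0$ and $\liminf_n\mathcal D(U_n)\ge\mathcal D^*$. Applying (A.2) to $U_n$ proves the required bound. ■
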